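# Inexact PDHG with line search: a short proof of a corrected convergence theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short convergence proof for the inexact primal–dual hybrid gradient method with line search of Jiang and Yao. For finite-dimensional convex problems with a saddle point, we show that the primal iterates converge to a solution, and that the dual iterates are bounded and have only optimal limit points. The dual iterates also converge, except possibly when the ratio of consecutive stepsizes tends to the golden ratio. The original theorem omits this exception and is false without it: we construct an admissible run, with exact proximal steps, whose dual iterates accumulate on a whole circle.

## 1 Introduction

This paper revisits the *inexact PDHG* algorithm of Jiang and Yao [6], a primal–dual hybrid gradient method for

$$
\text{minimize}\quad f(x)+g(Ax). \tag{1}
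$$

Here $f$ and $g$ are proper closed convex functions on finite-dimensional spaces. The method tolerates a relative error in its dual proximal step and selects its stepsizes by backtracking. The main theorem of that paper [6, Theorem 1] asserts that both the primal and the dual iterates converge whenever a saddle point exists.

That statement needs one correction. The line search allows the stepsize ratios $\theta_k$ to approach $\varphi=(1+\sqrt5)/2$, and in this regime the dual iterates can fail to converge. We prove the rest of the theorem and give a counterexample in the remaining case.

**Contributions.** Theorem 1 establishes primal convergence for every run, and dual convergence for every run with $\theta_k\not\to\varphi$. It covers all positive definite preconditioners and all tolerances allowed in [6], including the endpoint $\delta=1$.

Two choices keep the proof short. First, a single estimate of the Lagrangian gap, valid at arbitrary comparison points, yields both descent and optimality of limit points. We need not show that consecutive iterates approach each other, or pass to the limit in subdifferential inclusions. Second, the remainder in the descent inequality makes the function-value part of the Lyapunov function vanish along a subsequence. This removes the need for continuity of $f$ or an upper bound on the stepsizes.

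Theorem 3 shows that the exception cannot be deleted.

**Related work.** The closest analysis is that of Malitsky and Pock [9], who added a line search to PDHG [3]. Our Lyapunov function, the subgradient inequalities behind it, and the ergodic averages are theirs. They use exact proximal steps and a stronger exit test, and they prove convergence of the whole sequence when $f$ is continuous on its domain and the stepsizes are bounded. Related line searches appear in [4, 5], and relative errors for PDHG in [1, 8].

Keeping the remainder $1+\theta_{k-1}-\theta_k^2$, and asking whether it tends to zero, is a device used by Latafat, Themelis, Stella and Patrinos for an adaptive proximal gradient method [7, Theorem 2.3]. Our argument for uniqueness of the primal limit point is Opial's [10], in the form used in [7]. The counterexample builds convex functions from prescribed subgradients, an idea that goes back to Rockafellar [11]. Other counterexamples by convex interpolation can be found in [2].

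**Outline.** Section 2 states the assumptions and the algorithm. Section 3 contains the convergence proof and recovers the ergodic rate. Section 4 presents the counterexample.

## 2 Inexact preconditioned PDHG with line search

### 2.1 Optimality conditions

The Lagrangian of (1) is

$$
\mathcal L(x,z)=f(x)+\langle z,Ax\rangle-g^*(z).
$$

Its arguments always range over $\operatorname{dom}f$ and $\operatorname{dom}g^*$. As in [6], we assume that the system

$$
-A^Tz\in\partial f(x),\qquad Ax\in\partial g^*(z) \tag{2}
$$

has a solution. The primal and dual problems then have a common optimal value $\mathcal L^\star$. A point $x^\star$ is primal optimal exactly when $\mathcal L(x^\star,z)\le\mathcal L^\star$ for all $z$. A point $z^\star$ is dual optimal exactly when $\mathcal L(x,z^\star)\ge\mathcal L^\star$ for all $x$. Any two such points form a saddle point.

### 2.2 Algorithm description

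Fix matrices $P,Q\succ0$, tolerances $0\le\eta<\delta\le1$, and stepsizes $\tau_{-1},\sigma_{-1}>0$. Set $\theta_{-1}=1$, and start from $x^{-1}=x^0\in\operatorname{dom}f$ and $z^0\in\operatorname{dom}g^*$.

Iteration $k\ge0$ picks $\bar\theta_k\in[1,\sqrt{1+\theta_{k-1}}]$ and tries $\theta_k=\bar\theta_k,\bar\theta_k/2,\bar\theta_k/4,\ldots$ in turn. Each trial sets $\tau_k=\theta_k\tau_{k-1}$ and $\sigma_k=\theta_k\sigma_{k-1}$, and computes points satisfying

$$
\bar x^{k+1}=x^k+\theta_k(x^k-x^{k-1}), \tag{3a}
$$

$$
\sigma_k^{-1}Q(z^k-z^{k+1})+A\bar x^{k+1}\in\partial_{\epsilon_k}g^*(z^{k+1}),
\qquad 0\le\epsilon_k\le\tfrac{\eta}{2\sigma_k}\|z^{k+1}-z^k\|_Q^2, \tag{3b}
$$

$$
\tau_k^{-1}P(x^k-x^{k+1})-A^Tz^{k+1}\in\partial f(x^{k+1}). \tag{3c}
$$

Here $v\in\partial_\epsilon g^*(z)$ means that $g^*(z')\ge g^*(z)+\langle v,z'-z\rangle-\epsilon$ for all $z'$. Thus (3b) is an inexact proximal step and (3c) is an exact one. The trial is accepted if

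$$
\langle z^{k+1}-z^k,A(\bar x^{k+1}-x^{k+1})\rangle
\le\tfrac1{2\tau_k}\|\bar x^{k+1}-x^{k+1}\|_P^2+\tfrac{\delta-\eta}{2\sigma_k}\|z^{k+1}-z^k\|_Q^2. \tag{4}
$$

The displayed algorithm in [6] contains a few misprints, so we follow the form analyzed there. The updates (3b) and (3c) are its relations (22), (25) and (26), and (4) is the test used in the proof of its Lemma 1 and in its inequality (30).

**Normalization.** Let $\beta=\sigma_{-1}/\tau_{-1}$. Pass to the variables $P^{1/2}x$ and $(Q/\beta)^{1/2}z$, transforming $f$, $g^*$ and $A$ so that $\mathcal L$ keeps its values. Then (3) and (4) hold with

$$
P=I,\qquad Q=I,\qquad \sigma_k=\tau_k .
$$

We use these coordinates from now on.

## 3 Convergence analysis

We first check that the stepsizes stay away from zero.

**Lemma 1.** *Every line search terminates, $\inf_k\tau_k>0$, and $\theta_k\le\varphi$ for all $k$.*

*Proof.* By the Cauchy–Schwarz and arithmetic–geometric mean inequalities, (4) holds whenever $\tau_k\|A\|\le\sqrt{\delta-\eta}$. Hence some trial is accepted. If it is the first, then $\tau_k\ge\tau_{k-1}$. Otherwise $2\tau_k$ was rejected, so $2\tau_k\|A\|>\sqrt{\delta-\eta}$. This gives the lower bound by induction. The last claim follows by induction from $\theta_k^2\le1+\theta_{k-1}$ and $\varphi^2=1+\varphi$. □

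We abbreviate

$$
\begin{aligned}
p^k&=(x^{k-1}-x^k)/\tau_{k-1}, &\qquad h^k&=\bar x^{k+1}-x^k=-\tau_kp^k,\\
d^k&=z^{k+1}-z^k, & e^k&=\bar x^{k+1}-x^{k+1}=\tau_k(p^{k+1}-p^k).
\end{aligned}
$$

Since $\delta\le1$, the exit test implies

$$
r_k:=\tfrac12\|e^k\|^2+\tfrac{1-\eta}2\|d^k\|^2-\tau_k\langle d^k,Ae^k\rangle\ge0. \tag{5}
$$

The update (3c) says that, for $k\ge1$ and all $x,z$,

$$
\mathcal L(x^k,z)-\mathcal L(x,z)\le\langle p^k+A^T(z-z^k),\,x^k-x\rangle. \tag{6}
$$

**Lemma 2.** *Fix any $x,z$, and let $D_k=\frac12\|x^k-x\|^2+\frac12\|z^k-z\|^2$. For $k\ge1$,*

$$
\tau_k\big(\mathcal L(x^k,z)-\mathcal L(x,z^{k+1})\big)+r_k
\le D_k-D_{k+1}+\tfrac12\|h^k\|^2+\tau_k\langle z^k-z,Ah^k\rangle. \tag{7}
$$

*Proof.* We change one argument of $\mathcal L$ at a time, using (3b), then (6) at index $k$, then (6) at index $k+1$:

$$
\begin{aligned}
\tau_k\big(\mathcal L(x^k,z)-\mathcal L(x^k,z^{k+1})\big)
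&\le\langle d^k,z-z^{k+1}\rangle+\tfrac\eta2\|d^k\|^2+\tau_k\langle z^{k+1}-z,Ah^k\rangle,\\
\tau_k\big(\mathcal L(x^k,z^{k+1})-\mathcal L(x^{k+1},z^{k+1})\big)
&\le\langle h^k,x^{k+1}-x^k\rangle+\tau_k\langle d^k,A(x^k-x^{k+1})\rangle,\\
\tau_k\big(\mathcal L(x^{k+1},z^{k+1})-\mathcal L(x,z^{k+1})\big)
&\le\langle x^{k+1}-x^k,x-x^{k+1}\rangle .
\end{aligned}
$$

Add these inequalities. On the right, the terms containing $A$ sum to $\tau_k\langle z^k-z,Ah^k\rangle+\tau_k\langle d^k,Ae^k\rangle$. Expanding squares shows that the other terms sum to

$$
D_k-D_{k+1}+\tfrac12\|h^k\|^2-\tfrac12\|e^k\|^2-\tfrac{1-\eta}2\|d^k\|^2 .
$$

By the definition of $r_k$, this is (7). □

**Theorem 1.** *Suppose that (2) is solvable and $0\le\eta<\delta\le1$. Every run of inexact PDHG has the following properties.*

1. *The sequence $x^k$ converges to a primal solution. The sequence $z^k$ is bounded, and all its limit points are dual solutions.*
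2. *If $\theta_k\not\to\varphi$, then $z^k$ converges to a dual solution.*

*Proof.* **Descent.** Take a saddle point $(x^\star,z^\star)$ as the comparison point in Lemma 2, and put

$$
F(x)=\mathcal L(x,z^\star)-\mathcal L^\star\ge0,\qquad G(z)=\mathcal L^\star-\mathcal L(x^\star,z)\ge0 .
$$

Evaluating (6) at $(x,z)=(x^{k-1},z^\star)$ and multiplying by $\tau_k\theta_k$ gives

$$
\tau_k\theta_k\big(F(x^k)-F(x^{k-1})\big)\le-\|h^k\|^2-\tau_k\langle z^k-z^\star,Ah^k\rangle .
$$

Adding this to (7), we obtain

$$
\tau_k\big((1+\theta_k)F(x^k)-\theta_kF(x^{k-1})+G(z^{k+1})\big)+r_k+\tfrac12\|h^k\|^2\le D_k-D_{k+1}. \tag{8}
$$

Set $E_k=D_k+\tau_{k-1}(1+\theta_{k-1})F(x^{k-1})$ and $c_k=1+\theta_{k-1}-\theta_k^2\ge0$. Since $\tau_k\theta_k=\tau_{k-1}\theta_k^2$, inequality (8) implies

$$
r_k+\tfrac12\|h^k\|^2+c_k\tau_{k-1}F(x^{k-1})\le E_k-E_{k+1}.
$$

Thus, for every saddle point, the nonnegative sequence $E_k$ decreases to a limit. The iterates are therefore bounded, and

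$$
r_k\to0,\qquad h^k\to0,\qquad c_k\tau_{k-1}F(x^{k-1})\to0. \tag{9}
$$

**Optimality of limit points.** By Lemma 1, $p^k=-h^k/\tau_k\to0$. Dividing (5) by $\tau_k^2$, and using that $d^k$ is bounded, we get

$$
\tfrac{1-\eta}2\|d^k/\tau_k\|^2\le r_k/\tau_k^2+\langle d^k,A(p^{k+1}-p^k)\rangle\to0 .
$$

Hence $x^{k+1}-x^k$ and $z^{k+1}-z^k$ are both $o(\tau_k)$. By boundedness, so is $D_k-D_{k+1}$ for any fixed comparison point. Dividing (7) by $\tau_k$ now gives

$$
\limsup_{k\to\infty}\big(\mathcal L(x^k,z)-\mathcal L(x,z^{k+1})\big)\le0\qquad\text{for all }x,z .
$$

The choice $x=x^\star$ yields $\limsup_k\mathcal L(x^k,z)\le\mathcal L^\star$ for all $z$. The choice $z=z^\star$ yields $\liminf_k\mathcal L(x,z^k)\ge\mathcal L^\star$ for all $x$. Since $f$ and $g^*$ are closed, all limit points of $x^k$ and of $z^k$ are optimal.

**Primal convergence.** Pair two limit points $\hat x,\tilde x$ with the same $z^\star$. The two resulting sequences $E_k$ differ by $\frac12\|x^k-\hat x\|^2-\frac12\|x^k-\tilde x\|^2$, so this difference converges. Its limit equals both $\frac12\|\hat x-\tilde x\|^2$ and $-\frac12\|\hat x-\tilde x\|^2$. Hence $\hat x=\tilde x$.

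**Dual convergence.** If $c_k\to0$, then $\ell=\liminf_k\theta_k$ satisfies $\ell^2=1+\ell$, and Lemma 1 forces $\theta_k\to\varphi$. So if $\theta_k\not\to\varphi$, there is a subsequence on which $c_k$ stays away from zero and $(x^k,z^k)$ converges. Use its limit as the saddle point. Along this subsequence $D_k\to0$, and $\tau_{k-1}F(x^{k-1})\to0$ by (9), so $E_k\to0$. By monotonicity, $D_k\le E_k\to0$ along the whole sequence. □

The condition $\theta_k\not\to\varphi$ holds if the stepsizes are bounded, or if the line search backtracks infinitely often. It can also be guaranteed in advance by choosing $\bar\theta_k\le1.6$.

The ergodic rate of [6, Theorem 2] needs no exception. It follows from (8) as in [9]. For $k\ge1$, let

$$
\omega_k=\sum_{i=1}^k\tau_i,\qquad
x^k_{\rm avg}=\frac{\tau_1\theta_1x^0+\sum_{i=1}^k\tau_i\bar x^{i+1}}{\tau_1\theta_1+\omega_k},\qquad
z^k_{\rm avg}=\frac1{\omega_k}\sum_{i=1}^k\tau_iz^{i+1}.
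$$

**Theorem 2.** *Under the assumptions of Theorem 1, let $D_1$ and $F$ refer to a saddle point $(x^\star,z^\star)$. Then*

$$
\mathcal L(x^k_{\rm avg},z^\star)-\mathcal L(x^\star,z^k_{\rm avg})\le\frac{D_1+\tau_1\theta_1F(x^0)}{\omega_k}=O(1/k).
$$

*Proof.* Every sequence $a_i$ satisfies

$$
\tau_1\theta_1a_0+\sum_{i=1}^k\tau_i\big((1+\theta_i)a_i-\theta_ia_{i-1}\big)
=\sum_{i=1}^{k-1}c_{i+1}\tau_ia_i+\tau_k(1+\theta_k)a_k .
$$

The weights on the right are nonnegative. Taking $a_i=1$ shows that they sum to $\tau_1\theta_1+\omega_k$, and taking $a_i=x^i$ shows that the corresponding mean is $x^k_{\rm avg}$. Now take $a_i=F(x^i)$. Summing (8) and applying Jensen's inequality to $F$ and $G$ gives

$$
(\tau_1\theta_1+\omega_k)F(x^k_{\rm avg})+\omega_kG(z^k_{\rm avg})\le D_1+\tau_1\theta_1F(x^0).
$$

The result follows from $F\ge0$ and Lemma 1. □

## 4 A counterexample in the exceptional case

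The uniqueness step in the proof of [6, Theorem 1] presumes that the distance from the iterates to a limit point converges. The descent inequality only gives convergence of $E_k$, and the following example shows that this gap cannot be repaired.

**Theorem 3.** *Let $0\le\eta<\delta\le1$, and take $A=-I$ and $P=Q=I$ on $\mathbb R^4$. There are finite convex functions $f$ and $g^*$ for which (2) is solvable, and initial data, with the following property. With exact proximal steps and $\bar\theta_k=\sqrt{1+\theta_{k-1}}$, inexact PDHG accepts every first trial and generates*

$$
z^k=(\cos\log k,\ \sin\log k,\ 1/k,\ 1/k^2),\qquad k\ge1. \tag{10}
$$

*In particular, $z^k$ does not converge.*

*Proof.* We prescribe the iterates, define the functions, and then verify (3) and (4).

**Construction.** Let $\sigma_{-1}=\tau_{-1}=T$. For $k\ge0$, put

$$
\theta_k=\sqrt{1+\theta_{k-1}}\in[\sqrt2,\varphi],\qquad \tau_k=\theta_k\tau_{k-1},\qquad
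s_k=\tau_k(1+\theta_k)=\tau_{k+1}\theta_{k+1}.
$$

With $z^k$ given by (10), define

$$
y^k=40(k+8)(0,0,2,-k),\qquad w^k=y^k-z^{k+1},\qquad x^k=w^k/s_k\qquad(k\ge0).
$$

Set $x^{-1}=x^0$, and define $\bar x^{k+1}$, $p^k$, $d^k$, $e^k$ as before.

There is an absolute constant $C$ with $\|w^k\|\le Ck^2$ for $k\ge1$. Since $s_k\ge\tau_k\ge2^{k/2}T$, we have $\|p^k\|=O(k^22^{-k}/T^2)$, again with an absolute constant. Fix $T$ so large that

$$
\|p^k\|\le1/(Ck^4)\qquad\text{for all }k\ge1. \tag{11}
$$

Let $q=(0,0,1,0)$, and for $k\ge1$ let

$$
u^k=z^k+p^k,\qquad v^k=\frac{40}{\tau_{k-1}}(0,0,-2,2k+5).
$$

For a constant $\kappa>0$ chosen below, define

$$
f(x)=\sup_{j\ge1}\langle u^j,x\rangle,\qquad
g^*(z)=\sup_{j\ge1}\langle v^j,z\rangle+\kappa\max\{0,\langle q,z\rangle-1\},
$$

and start from $z^0=z^1+\tau_0(x^0+v^1+\kappa q)$. Both functions are finite and convex, because $u^j$ is bounded and $v^j\to0$. We take $g$ to be the conjugate of $g^*$.

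The point $z^\star=(1,0,0,0)$ is a limit point of $u^j$, so $z^\star\in\partial f(0)$. Also $g^*\ge0=g^*(z^\star)$. Hence $(0,z^\star)$ solves (2).

**The dual update.** For $j,k\ge1$,

$$
\langle v^j,z^k\rangle=\frac{200}{k^2}\cdot\frac{1+\frac25(j-k)}{\tau_{j-1}}. \tag{12}
$$

Since $7/5\le\theta_i\le5/3$ for $i\ge0$, the ratio $\tau_{j-1}/\tau_{k-1}$ is at least $(7/5)^{j-k}$ when $j\ge k$, and at least $(3/5)^{k-j}$ when $j\le k$. By Bernoulli's inequality, it is at least $1+\frac25(j-k)$ in both cases. So $j=k$ maximizes (12). As $\langle q,z^k\rangle=1/k$, it follows that

$$
v^k\in\partial g^*(z^k)\quad(k\ge1),\qquad v^1+\kappa q\in\partial g^*(z^1).
$$

By the choice of $z^0$, the second inclusion is (3b) for $k=0$, with $\epsilon_0=0$. For $k\ge1$,

$$
\tau_k\bar x^{k+1}=s_kx^k-s_{k-1}x^{k-1}=w^k-w^{k-1}=-\tau_kv^{k+1}-d^k. \tag{13}
$$

The left side of (3b) therefore equals $v^{k+1}$, and (3b) holds with $\epsilon_k=0$.

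**The primal update.** We must show that $u^k\in\partial f(x^k)$ for $k\ge1$. It suffices to prove $\langle w^k,u^k-u^j\rangle\ge0$ for all $j\ge1$ with $j\ne k$.

Put $\rho=|j-k|/j$. Distinct positive integers satisfy $j\le2k|j-k|$ and $k\le2j|j-k|$, so

$$
1/k\le2\rho,\qquad k/j^2\le2\rho. \tag{14}
$$

Split $z^k=(t^k,b^k)\in\mathbb R^2\times\mathbb R^2$. From (10),

$$
\begin{aligned}
\|t^j-t^k\|&\le\min\{2,|\log(k/j)|\}\le4\rho, &\qquad \|t^{k+1}-t^k\|&\le1/k,\\
\|b^j-b^k\|&\le3\rho/k, & \|b^{k+1}\|&\le2 .
\end{aligned} \tag{15}
$$

The vectors $t^i$ have unit length, so

$$
\langle z^{k+1},z^j-z^k\rangle=\langle t^{k+1}-t^k,t^j-t^k\rangle-\tfrac12\|t^j-t^k\|^2+\langle b^{k+1},b^j-b^k\rangle .
$$

By (14) and (15), the absolute value of this expression is at most $(8+8+12)\rho^2=28\rho^2$. Direct calculation gives $\langle y^k,z^k-z^j\rangle=40(1+8/k)\rho^2$. Therefore

$$
12\rho^2\le\langle w^k,z^k-z^j\rangle\le(68+320/k)\rho^2. \tag{16}
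$$

Finally, (11) and (14) give

$$
|\langle w^k,p^k-p^j\rangle|\le1/k^2+k^2/j^4\le8\rho^2 .
$$

Thus $\langle w^k,u^k-u^j\rangle\ge4\rho^2$, as required.

**The exit test.** Let $k\ge1$. By (13) and $A=-I$,

$$
\tau_k\langle d^k,Ae^k\rangle=\frac{\tau_k}{s_{k+1}}\langle w^{k+1},d^k\rangle+\tau_k\langle v^{k+1},d^k\rangle+\|d^k\|^2 .
$$

We bound the three terms separately.

- We have $s_{k+1}/\tau_k=\theta_{k+1}(1+\theta_{k+1})>3$. Applying (16) to the indices $k+1$ and $k$, for which $\rho=1/k$, gives $\langle w^{k+1},d^k\rangle\le228/k^2$. The first term is thus at most $76/k^2$.
- By (12), the second term equals $200/(k+1)^2-280/k^2\le-80/k^2$.
- By (15), the third term is at most $1/k^2+9/(k^2(k+1)^2)\le4/k^2$.

The sum is nonpositive, so (4) holds for $k\ge1$.

For $k=0$, the points $x^0$ and $x^1$ do not depend on $\kappa$. The left side of (4) is then affine in $\kappa$, while the last term on the right grows quadratically in $\kappa$. Choosing $\kappa$ large makes this test hold too.

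Exact proximal steps are unique, so the algorithm generates the prescribed sequences. □

The verification never uses the first term on the right of (4). The example therefore also applies to the test as printed in [6, (23)], where that term has $x^k$ in place of $x^{k+1}$.

## 5 Conclusions

For finite-dimensional convex problems with a saddle point, one estimate of the Lagrangian gap leads to primal convergence of inexact PDHG, optimality of its dual limit points, and its ergodic rate. The remainder in the descent inequality gives dual convergence whenever the stepsize ratios do not tend to the golden ratio. In the exceptional regime, dual convergence can fail even with exact proximal steps. Capping the trial ratios at a constant below $\varphi$ prevents this.
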